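# Laplacian Multiple Instance Learning: A Log-Squared Approximation and Nearly Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-regularized *Multiple Instance Learning (MIL)* leads to non-convex programs that are usually solved only locally. This paper asks how close a polynomial time algorithm can get to the global optimum. In the model studied here, each instance has its own score, and the scores are regularized by links between instances. Positive bags carry hinge losses or hard constraints, and negative bags carry hard constraints. For the quadratic (Laplacian) regularizer, a greedy method achieves ratio $O(\log^2 n)$ on every graph, where $n$ is the number of positive bags. This is optimal up to a factor $O((\log\log n)^2)$, even on trees, unless 3SAT has randomized subexponential algorithms. A polylogarithmic ratio also holds for mixtures of power penalties with bounded exponents. Under standard complexity assumptions, no polylogarithmic ratio remains once bag-level links are added, or once a fixed local quadratic penalty that is not equivalent to rescaled links is allowed.

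## 1 Introduction

In *Multiple Instance Learning (MIL)*, labels are observed only for bags of instances, and a bag is positive when it contains a positive instance [1]. The learner must therefore choose a witness in every positive bag, and this choice is the source of the computational difficulty. For independent instances, MIL reduces to learning with one-sided noise [3]. For arbitrary bags, even finding a consistent halfspace is NP-hard [7].

Real instances are often dependent, and the dependence is often visible as a graph of hyperlinks, spatial neighbors or similar sequences. Zhang, Liu, Si, Zhang and Lawrence [16] formulated this setting as *multiple instance learning on structured data (MILSD)*. They added a smoothness term on instance links, on bag links, or on both, and optimized it with the concave-convex procedure (CCCP). That procedure is local and gives no bound on the distance to the global optimum.

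The graph is normally regarded as a statistical aid. This paper shows that it is also a computational one, and measures by how much. We consider scores that are regularized by the graph itself, as with a graph kernel, with negative bags imposed as constraints. Let $n$ be the number of positive bags, $r$ the largest bag size, and $N$ the number of instances plus $n$.

1. For the Laplacian regularizer, the global optimum can be approximated within $O(\log^2 n)$, whatever the graph and the bag sizes (Theorem 1).
2. For link penalties with exponents in $[1,p]$, the ratio $O(\log n\,(\log r\log N)^p)$ is achievable (Theorem 2). This covers a Laplacian term combined with the absolute-value instance links of [16].
3. The exponent 2 in the first result cannot be lowered, even on trees, unless 3SAT has a randomized quasi-polynomial algorithm. Under a stronger assumption, the ratio is optimal up to $O((\log\log n)^2)$ (Theorem 3).
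4. Under the weaker of these assumptions, adding bag links to instance links rules out every polylogarithmic ratio (Theorem 4). A fixed local quadratic penalty is either equivalent to rescaled links or makes every finite ratio NP-hard (Theorem 5).

To our knowledge, the ratios previously available for the Laplacian problem were polynomial in $r$ or $n$. Polylogarithmic ratios were known for pure cut penalties [9]. Earlier work is discussed in Section 2.5.

## 2 Methodology

### 2.1 Problem Statement and Notation

Let $V$ be the set of labeled and unlabeled instances. The positive bags are nonempty sets $B_1,\dots,B_n\subseteq V$ of size at most $r$, and they may overlap. The union of the negative bags is $V^-$. We put $N=|V|+n$ and take $n,r\ge2$ in asymptotic bounds.

The structure is an undirected multigraph on $V\cup\{o\}$ with link set $E$. The extra vertex $o$ is the *ground*, and every score function $f$ has $f(o)=0$. For a link $e=(u,v)$, write $\Delta_ef=f(u)-f(v)$. The regularizer is

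$$H(f)=\sum_{e\in E}w_e|\Delta_ef|^{p_e},\qquad w_e>0 .$$

The exponents $p_e\ge 1$ come from a fixed finite set of rationals with maximum $p$. The *Laplacian case* is $p_e=2$ for all $e$. Quadratic links to the ground are ridge penalties.

Two properties of $H$ are used throughout. Truncating $f$ to $[0,1]$ does not increase $H$. Also, $|\Delta_e\max(f,g)|\le\max(|\Delta_ef|,|\Delta_eg|)$, so

$$H(\max(f,g))\le H(f)+H(g).\tag{1}$$

### 2.2 Formulation

Given margins $t_v>0$ and loss weights $C_i\in(0,\infty]$, the learning problem is

$$\min_f\ H(f)+\sum_{i=1}^nC_i\max\Big\{0,\,1-\max_{v\in B_i}\frac{f(v)}{t_v}\Big\}\qquad s.t.\quad f\le0\text{ on }V^-.\tag{2}$$

Here $C_i=\infty$ denotes a hard constraint. We assume that the problem is feasible.

Problem (2) is a graph-kernel form of the instance-level model of [16]. With the identity kernel or a regularized normalized Laplacian kernel, $\|\mathbf w\|^2$ is a sum of quadratic link terms. The degree normalization of [16] is absorbed by dividing each score by $\sqrt{d(v)}$ and taking $t_v=1/\sqrt{d(v)}$. There are two differences. General feature vectors are not covered. Negative bags are constrained at level zero instead of being charged a bag-level hinge loss, although they may be charged per instance through links to the ground.

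It suffices to solve the following basic problem:

$$\min_f\ H(f)\qquad s.t.\quad \max_{v\in B_i}f(v)\ge1,\quad i=1,\dots,n.\tag{3}$$

**Lemma 1:** Problem (2) reduces to problem (3) with a loss of $8^p$ in the approximation ratio. The new problem has at most $N^2$ instances, at most $n$ bags of size at most $r+1$, and no new exponents. All of its vertices are connected to the ground.

**Proof:** Let $\tau_v\in[t_v,2t_v)$ be a power of two. For each value $\tau$ that occurs, make a copy of the graph with weights $w_e\tau^{p_e}$. Merge all copies of $o$ and of the negative instances into one ground. Replace $B_i$ by $\{(v,\tau_v):v\in B_i\setminus V^-\}$. If $C_i<\infty$, add to this bag a dummy vertex, linked to the ground with weight $C_i$ and exponent $p$.

Given a solution $f$ of (2), put $f_\tau=\min\{1,\max\{0,8f/\tau-1\}\}$ on copy $\tau$. The intervals $[\tau/8,\tau/4]$ have disjoint interiors, so

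$$\sum_\tau\tau^{p_e}|\Delta_ef_\tau|^{p_e}\le8^p|\Delta_ef|^{p_e}.$$

If $f(v)\ge t_v/2$ for some $v\in B_i$, then $f_{\tau_v}(v)=1$. Otherwise set the dummy to 1, which costs at most twice the loss of this bag.

Conversely, given a solution of the new problem with values in $[0,1]$, take $f=\max_\tau\tau f_\tau$. By (1), $H(f)$ is at most the cost of the copies. A bag has nonzero loss only if its dummy equals 1, and that loss is at most $C_i$.

Finally, components that miss the ground can be set to 1 at no cost, and the bags that meet them can be dropped. ∎

### 2.3 Optimization Procedure with Green Functions and Greedy Covering

An *atom* is a function $b:V\to[0,1]$ together with a price that is at least $H(b)$. It *covers* a bag if it equals 1 somewhere in that bag. A *fractional cover* gives the atoms nonnegative weights so that each bag is covered with total weight at least 1.

Suppose a list of atoms has a fractional cover of total price $Z$. Then greedy set cover selects atoms that cover all bags at total price at most $(1+\ln n)Z$ [5]. By (1), their pointwise maximum is feasible for (3) and costs no more. The task is thus to find a short list of atoms that has a cheap fractional cover.

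In the Laplacian case, write $H(f)=f^TQf$. Since every vertex is connected to the ground, $Q$ is positive definite. Its inverse $K$, the Green function, is symmetric and entrywise nonnegative. The atoms will be truncated rows of $K$.

Table 1: The covering method for the Laplacian case

| |
|---|
| **Input:** an instance of problem (3) produced by Lemma 1. |
| **Output:** the scores $f$. |
| 1. Compute $K=Q^{-1}$. |
| 2. For each pair with $K(u,v)>0$, form the atom $b_{uv}=\min\{1,K(u,\cdot)/K(u,v)\}$ with price $1/K(u,v)$. |
| 3. Set $f=0$. |
| 4. **while** some bag is uncovered **do** |
| 5. Choose the atom $b$ with the least price per newly covered bag, and set $f=\max(f,b)$. |
| 6. **end while** |

**Theorem 1:** In the Laplacian case, the method of Table 1 runs in polynomial time and approximates problem (3) within $2(1+\ln n)\ln(2n)$. Hence problem (2) can be approximated within $O(\log^2n)$.

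**Proof:** We first check the prices. Let $k=K(u,\cdot)$ and $k_\lambda=\min(k,\lambda)$ for $\lambda>0$. On every link, $(\Delta_ek_\lambda)^2\le\Delta_ek_\lambda\,\Delta_ek$. Therefore

$$H(k_\lambda)\le k_\lambda^TQk=k_\lambda(u)\le\lambda ,$$

and $H(k_\lambda/\lambda)\le1/\lambda$, as required.

Let $Z^*$ be the optimum. Choose one witness per bag in an optimal solution, and call this set $S$, so that $|S|\le n$. Let $f^*$ be the unique minimizer of $H$ subject to $f\ge1$ on $S$. Then $H(f^*)=Z^*$, and $f^*=1$ on $S$ by truncation. By the optimality conditions, $\nu=Qf^*$ is nonnegative and supported on $S$. Thus

$$\sum_u\nu_u=Z^*,\qquad\sum_u\nu_uK(u,x)=1\quad\text{for all }x\in S.\tag{4}$$

For each $u$ with $\nu_u>0$ and each $\lambda\in[1/(2Z^*),1/\nu_u]$, give weight $2\nu_u\,d\lambda$ to the atom $b_{uv}$, where $K(u,v)$ is the smallest entry of row $u$ that is at least $\lambda$. Skip $\lambda$ if there is no such entry. This atom has price at most $1/\lambda$, and it equals 1 at every $x$ with $K(u,x)\ge\lambda$.

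For $x\in S$, (4) gives $K(u,x)\le1/\nu_u$. The total weight of the atoms that equal 1 at $x$ is therefore at least

$$\sum_u2\nu_u\Big(K(u,x)-\frac1{2Z^*}\Big)=1 .$$

Every bag meets $S$, so this is a fractional cover. By Jensen's inequality, its price is at most

$$\sum_{u:\,\nu_u>0}2\nu_u\ln\frac{2Z^*}{\nu_u}\le2Z^*\ln(2|S|).$$

The greedy bound and Lemma 1 complete the proof. ∎

### 2.4 General Link Penalties

For other exponents there is no linear Green function. The atoms are instead built from a convex relaxation, using the standard padded partition theorem [4]. It states that for a pseudometric on $N'$ points and any $\rho>0$, one can efficiently sample a partition into clusters of diameter at most $\rho$ in which each point is *padded* with probability at least $1/2$. Padded means that the ball of radius $\sigma=\rho/O(\log N')$ around the point lies in its cluster.

**Theorem 2:** For exponents in $[1,p]$, a randomized polynomial time algorithm approximates problems (2) and (3) within $O(\log n\,(\log r\log N)^p)$ with high probability. The constant depends on $p$.

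**Proof:** By Lemma 1, it suffices to treat (3).

*Relaxation.* Minimize $Z=\sum_ez_e$ subject to the following condition for each bag $B$. There are weights $x_v\ge0$ for $v\in B$ that sum to 1, and score functions $f^v$ with values in $[0,1]$ and $f^v(v)=1$, such that

$$\sum_{v\in B}x_vw_e|\Delta_ef^v|^{p_e}\le z_e\quad\text{for all }e.\tag{5}$$

In the variables $x_v$ and $x_vf^v$, the left side is a sum of perspective functions. The relaxation is therefore a convex program of polynomial size, and its value is at most the optimum of (3). Fix a solution within a constant factor of that value.

*Atoms.* Let $m=\lceil\log_2r\rceil$ and $\rho=1/(2m+4)$. For $k=0,\dots,m$, let $d_k$ be the shortest-path pseudometric in which link $e$ has length $(2^kz_e/w_e)^{1/p_e}$. For each $k$, sample $J=O(\log N)$ padded partitions of $V\cup\{o\}$. With high probability, every vertex is padded in at least $J/4$ of them, for every $k$.

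For each cluster $A$ that does not contain $o$, form the atom

$$b_A(v)=\min\{1,d_k(v,A^c)/\sigma\}$$

with price $H(b_A)$. It is $(1/\sigma)$-Lipschitz for $d_k$ and vanishes outside $A$. In one partition, at most two atoms vary across a given link. So the atoms of one partition at scale $k$ have total price at most $2^{k+1}\sigma^{-p}Z$.

Put $\theta_0=1$, and $\theta_k=2^{1-k}/(m+2)$ for $k\ge1$. Give each atom of scale $k$ the weight $4\theta_k/J$. The total price is then at most $24\sigma^{-p}Z$. By the greedy bound, it remains to show that these weights form a fractional cover.

*Coverage.* Fix a bag $B$. Let $T_k$ be a maximal subset of $B\cup\{o\}$ that contains $o$ and has pairwise $d_k$-distances greater than $\rho$. Put $n_k=|T_k|-1$. The points of $T_k$ always lie in different clusters, so $B$ is covered with weight at least $\sum_k\theta_kn_k$. This is at least 1 if $n_0\ge1$, so assume that $T_0=\{o\}$.

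For $U\subseteq B$, let $F^U=\sum_{v\in U}x_vf^v$ and $a_U=2^{-k}+\sum_{v\in U}x_v$. Convexity and (5) give

$$w_e|\Delta_eF^U/a_U|^{p_e}\le z_e/a_U\le2^kz_e .$$

Hence $F^U$ is $a_U$-Lipschitz for $d_k$.

For $v\in B$, put $v_{m+1}=v$. For $k=m,\dots,0$, let $v_k\in T_k$ be within $d_k$-distance $\rho$ of $v_{k+1}$. Choose $v_k$ as a function of $v_{k+1}$ alone, with $o$ mapped to $o$. Since $v_0=o$,

$$1=\sum_{k=0}^m\sum_{v\in B}x_v\big(f^v(v_{k+1})-f^v(v_k)\big).$$

At scale $k$, group the terms by $v_{k+1}$. The group with $v_{k+1}=o$ contributes zero, and any other group $U$ contributes at most $\rho a_U$. There are at most $n_{k+1}$ such groups when $k<m$, and at most $2^m$ when $k=m$. Therefore

$$1\le\rho\Big(m+2+\sum_{k=1}^m2^{1-k}n_k\Big)=\frac12+\frac12\sum_{k=1}^m\theta_kn_k ,$$

so $\sum_k\theta_kn_k\ge1$. ∎

### 2.5 Analysis and Discussions

Local optimality gives no comparable guarantee. Take the bags $\{a_i,c\}$ for $i=1,\dots,n$, and give every instance a unit quadratic link to the ground. The scores $f(a_i)=1$, $f(c)=0$ form a local minimum and a fixed point of CCCP. They cost $n$, while the optimum is 1.

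Theorem 1 also yields an efficient learner that needs no independence within bags.

**Corollary 1:** Fix a known graph in the Laplacian case, connected to the ground, and let $R=\max_vK(v,v)$. Draw $\ell$ labeled bags of size at most $r$ independently from any distribution. Suppose that some $f^*$ with $H(f^*)\le\Gamma$, where $R\Gamma\ge1$, almost surely has maximum at least 1 on positive bags and at most 0 on negative bags. Let $f$ be the output of Theorem 1 for the sample, with $t_v=1$ and hard constraints. With probability at least $1-\delta$, the rule $\max_Bf>1/2$ has error

$$O\Big(\frac{R\Gamma\log^2\ell\,\log(\ell r)+\log(1/\delta)}{\ell}\Big).$$

**Proof:** The output has margin $1/2$ on the sample and satisfies $H(f)\le\Gamma'=O(\Gamma\log^2\ell)$. We may assume $R\Gamma'\le\ell$. Since $f(v)=\langle Q^{1/2}f,Q^{-1/2}\mathbf e_v\rangle$, these functions form a linear class with norm bounds $\sqrt{\Gamma'}$ and $\sqrt R$. By [17], on any $2\ell r$ instances the class has a sup-norm $1/4$-cover whose size has logarithm $\mathcal E=O(R\Gamma'\log(\ell r))$. Taking maxima over bags preserves such covers, as in [15]. The margin bound [6, Theorem 4.9] now gives error $O((\mathcal E+\log(1/\delta))/\ell)$. ∎

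The closest earlier guarantees come from combinatorial optimization. The least cost of raising a set of instances to 1 is submodular, so submodular-cost covering [11] gives ratio $r$ for problem (3). If all exponents equal 1, problem (3) is a Steiner multicut problem with groups $B_i\cup\{o\}$. The ratio $O(\log n\log N)$ is known for that problem [9], and it is better than Theorem 2 in this case. It relies on replacing a score function by one of its threshold cuts, which can increase the quadratic cost by a factor linear in $|V|$, already on a path.

Several ingredients above are classical. The dyadic truncation in Lemma 1 is the device behind capacitary inequalities [13]. The proof of Theorem 1 is in the spirit of the Euclidean comparisons between capacity and Hausdorff content [13], with level sets of the Green function in place of balls. The relaxation (5) is the usual convex hull of a disjunction.

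## 3 Hardness Results

A *Label Cover* instance has a bipartite set of questions $q$, each with a label set $\Sigma_q$, and a set of constraints $(q,q',\pi)$ with $\pi:\Sigma_q\to\Sigma_{q'}$. A labeling satisfies a constraint if $\pi$ maps the label of $q$ to the label of $q'$. The *value* is the largest fraction of constraints that can be satisfied.

We use the PCP and parallel repetition theorems [2, 14] in the following form. Given a 3SAT formula of size $M$ and $s\in(0,1/2]$, one can construct in time $M^{O(\log(1/s))}$ an instance whose value is 1 if the formula is satisfiable and at most $s$ otherwise.

Let $\omega_q$ be half the probability that a uniformly random constraint involves $q$, so that $\sum_q\omega_q=1$. A *pair* is $u=(q,a)$ with $a\in\Sigma_q$, and we write $\omega_u=\omega_q$.

### 3.1 Instance Links

**Theorem 3:** Fix $p\ge1$ and let $\bar p=\min(p,2)$. Consider problem (3) on trees, with all exponents equal to $p$.

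(a) For any $\epsilon>0$, no polynomial time algorithm has ratio $(\log N)^{\bar p-\epsilon}$, unless 3SAT has a randomized quasi-polynomial time algorithm.

(b) Suppose that $p\ge2$ and that, for some $\epsilon_0>0$, 3SAT has no randomized algorithm with running time $O(2^{M^{\epsilon_0}})$. Then for some $c>0$, no polynomial time algorithm has ratio $c\log^2N/(\log\log N)^2$.

Both statements also hold with $n$ in place of $N$.

The recursive construction is adapted from the reduction of Halperin and Krauthgamer for Group Steiner Tree [10], and the choice of depth in (b) follows [8]. Their soundness statement does not apply here, because scores can rise by arbitrary amounts and a rise on one link lifts a whole subtree. We instead compare the probability of missing a random bag with an effective conductance. Lyons [12] proved such a comparison for independent percolation. The next lemma supplies it for the dependent choices made by a Label Cover instance of small value.

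Define a random set $\mathcal R$ of pairs as follows. Choose a uniform constraint $(q,q',\pi)$ and a uniform subset $A\subseteq\Sigma_{q'}$, and put

$$\mathcal R=\{(q',a):a\in A\}\cup\{(q,b):\pi(b)\notin A\}.$$

This set is nonempty, and $\Pr(u\in\mathcal R)=\omega_u$.

Let $\psi(y)=y/(1+y/4)$, with $\psi(\infty)=4$. This function is increasing and subadditive. Comparing derivatives shows that

$$1-e^{-y}\le\psi(y),\qquad-\ln\frac{1+e^{-y}}2\le\frac{\psi(y)}2.\tag{6}$$

**Lemma 2:** Let $0<\delta\le1/8$ and $\Lambda\ge1$, and suppose that the Label Cover value is at most $s=\delta^8/\Lambda^2$. If numbers $y_u\in[0,\infty]$ satisfy $\mu:=\sum_u\omega_u\psi(y_u)\le\Lambda$, then

$$y:=-\ln\mathbb E\exp\Big(-\sum_{u\in\mathcal R}y_u\Big)\le(1+6\delta)\mu .$$

**Proof:** By the union bound and (6), $1-e^{-y}\le\sum_u\omega_u(1-e^{-y_u})\le\mu$. If $\mu\le\delta$, this gives $y\le\mu/(1-\mu)\le(1+2\delta)\mu$. From now on, assume $\mu>\delta$.

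*Most constraints have small overlap.* Put $X_q=\sum_a\psi(y_{(q,a)})$. For a random constraint, $\mathbb E(X_q+X_{q'})=2\mu$. For each $a\in\Sigma_{q'}$, define

$$\xi_a=\psi(y_{(q',a)}),\qquad\xi'_a=\sum_{b:\,\pi(b)=a}\psi(y_{(q,b)}).$$

Let $T=\Lambda/\delta^2$. Call the constraint *light* if $X_q,X_{q'}\le T$, and *good* if it is light and $\sum_a\xi_a\xi'_a\le\delta^2$. By Markov's inequality, it fails to be light with probability at most $2\delta^2$.

Label the questions independently, so that each $q$ with $X_q\le T$ receives label $a$ with probability at least $\psi(y_{(q,a)})/T$. A light constraint is then satisfied with probability at least $\sum_a\xi_a\xi'_a/T^2$. Hence the fraction of constraints that are light but not good is at most $sT^2/\delta^2=\delta^2$. In total, the fraction $\eta$ of constraints that are not good is at most $3\delta^2$.

*A scalar inequality.* Let $\Phi(\alpha,\alpha')=-\ln\frac{e^{-\alpha}+e^{-\alpha'}}2$. We claim that

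$$\Phi(\alpha,\alpha')\le(1+2\delta)\frac{\psi(\alpha)+\psi(\alpha')}2\quad\text{whenever }\min\{\psi(\alpha),\psi(\alpha')\}\le\delta.\tag{7}$$

By symmetry, assume $\psi(\alpha')\le\delta$. Then $\alpha'\le(1+\delta)\psi(\alpha')\le2\delta$. By (6), $\Phi(\alpha,0)\le\psi(\alpha)/2$ and

$$\frac{\partial\Phi}{\partial\alpha'}\le\frac1{1+e^{-\alpha}}\le\frac{2-e^{-\alpha}}2\le\frac{1+\psi(\alpha)}2 .$$

So $\Phi(\alpha,\alpha')\le\psi(\alpha)/2+\alpha'(1+\psi(\alpha))/2$, which gives (7).

*Averaging.* Fix a good constraint. Put $\alpha_a=y_{(q',a)}$ and $\alpha'_a=\sum_{\pi(b)=a}y_{(q,b)}$. Then $\psi(\alpha_a)=\xi_a$, $\psi(\alpha'_a)\le\xi'_a$, and $\min(\xi_a,\xi'_a)\le\delta$. The labels enter $A$ independently, so (7) gives

$$\mathbb E_A\exp\Big(-\sum_{u\in\mathcal R}y_u\Big)=\exp\Big(-\sum_a\Phi(\alpha_a,\alpha'_a)\Big)\ge\exp\Big(-(1+2\delta)\frac{X_q+X_{q'}}2\Big).$$

Jensen's inequality over the good constraints yields

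$$e^{-y}\ge(1-\eta)\exp\Big(-\frac{(1+2\delta)\mu}{1-\eta}\Big).$$

Since $\eta\le3\delta^2\le3\delta\mu$ and $\delta\le1/8$,

$$y\le\frac{\eta+(1+2\delta)\mu}{1-\eta}\le\frac{1+5\delta}{1-3\delta^2}\,\mu\le(1+6\delta)\mu .\qquad∎$$

**Proof of Theorem 3:** For a depth $h\ge2$, set $\delta=1/(6h)$, $\Lambda=12h^2$ and $s=\delta^8/\Lambda^2$. Construct the Label Cover instance, and let $D$ be its number of pairs. Then $\ln D=O(\log M\log h)$. Both choices of $h$ made below satisfy $h\ge\ln D$ for large $M$.

*Construction.* Take a tree of depth $h$, rooted at the ground, in which every internal node has one child for each pair. It has $L=D^h$ leaves. The weight $w_v$ of the link above node $v$ is the product of the numbers $\omega_u$ along the path from the root to $v$. Put $w_o=1$.

A random bag is generated from the top down. The root is alive. Each living internal node independently draws a copy of $\mathcal R$, and the corresponding children become alive. The bag is the set of living leaves. Draw $n=2L^2$ independent bags. Both $\log n$ and $\log N$ are then $\Theta(h\ln D)$.

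*Satisfiable formulas.* Fix a labeling that satisfies all constraints. Call a node *correct* if all pairs on its path agree with this labeling. Every set $\mathcal R$ contains a pair that agrees with the labeling, so every bag contains a correct leaf.

Let $f$ rise by $1/h$ on each link above a correct node, and stay constant across all other links. This $f$ is feasible. At each depth the correct nodes have total weight $1$, because $\sum_q\omega_q=1$. Hence

$$H(f)=h^{1-p}.\tag{8}$$

*Unsatisfiable formulas.* Fix a set $S$ of leaves. Let $\operatorname{cap}(S)$ be the least quadratic cost $\sum_ew_e(\Delta_ef)^2$ of a score function with $f\ge1$ on $S$. For a node $v$, define two quantities:

- $y_v$ is minus the logarithm of the probability that no leaf of $S$ in the subtree of $v$ is alive, given that $v$ is alive.
- $c_v$ is the effective conductance between $v$ and $S$ within that subtree, divided by $w_v$.

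Both are infinite at leaves in $S$ and zero at other leaves. At an internal node $v$ with children $u$, independence and the series and parallel laws give

$$y_v=-\ln\mathbb E\exp\Big(-\sum_{u\in\mathcal R}y_u\Big),\qquad c_v=\sum_u\omega_u\frac{c_u}{1+c_u},$$

where $\infty/(1+\infty)=1$. At the root, $c_o=\operatorname{cap}(S)$.

Put $\gamma=1+6\delta=1+1/h$, so that $\gamma^h<3$. We claim that a node at height $j$ above the leaves satisfies

$$\psi(y_v)\le4\gamma^j\frac{c_v}{1+c_v}.\tag{9}$$

This holds at the leaves. If it holds at the children of $v$, then

$$\mu_v:=\sum_u\omega_u\psi(y_u)\le4\gamma^{j-1}c_v\le12c_v .$$

If $\mu_v\le\Lambda$, Lemma 2 gives $y_v\le4\gamma^jc_v$, and applying $\psi$ proves (9). If $\mu_v>\Lambda$, then $c_v>h$, so the right side of (9) is at least 4. This proves the claim.

Let $\beta=(h\ln D)/12$. If $\operatorname{cap}(S)\le\beta$, then $\mu_o\le12\beta\le\Lambda$, so Lemma 2 gives $y_o\le4\gamma^h\beta\le\ln L$. A random bag therefore misses $S$ with probability at least $1/L$. The probability that some such $S$ meets all the bags is at most

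$$2^L(1-1/L)^{2L^2}\le e^{-L}.$$

Assume that this event does not occur. Let $f$ be feasible, with values in $[0,1]$, and let $S$ be the set of leaves where $f=1$. Then $\operatorname{cap}(S)>\beta$.

If $p\le2$, it follows that $H(f)>\beta$. If $p>2$, let $f'(v)$ be twice the sum of $|\Delta_ef|$ over those links on the path to $v$ for which $|\Delta_ef|\ge1/(2h)$. The omitted increments sum to at most $1/2$, so $f'\ge1$ on $S$. The quadratic cost of $f'$ is at most $4(2h)^{p-2}H(f)$, and hence $H(f)>2^{-p}h^{2-p}\beta$.

Comparing with (8), the two cases are separated by a factor

$$\Omega(\beta h^{\bar p-1})=\Omega(h^{\bar p}\ln D).$$

*Parameters.* For (a), take $h=\lceil(\log M)^\kappa\rceil$ with a large constant $\kappa$. The reduction runs in quasi-polynomial time, and $\log N=O(h^{1+2/\kappa})$. The gap therefore exceeds $(\log N)^{\bar p-\epsilon}$.

For (b), take $h=\lceil M^{\epsilon_0/2}\rceil$. The reduction, followed by any polynomial time algorithm, takes time $2^{O(h\log^2M)}=O(2^{M^{\epsilon_0}})$. Also $\ln D=O(\log^2h)=O((\log\log N)^2)$. The gap is $\Omega(\log^2N/\ln D)$, as required. ∎

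### 3.2 Bag Links

The combined scenario of [16] also has terms $w\,|\max_Bf-\max_{B'}f|^p$ between labeled or unlabeled bags. These terms change the approximability. The proof is a standard reduction from the minimization form of Label Cover.

**Theorem 4:** Fix $p\ge1$ and $\epsilon>0$. With both instance links and bag links of exponent $p$, no polynomial time algorithm approximates problem (2) within $2^{(\log N)^{1-\epsilon}}$, unless 3SAT has a randomized quasi-polynomial time algorithm.

**Proof:** For each constraint $(q,q',\pi)$, create a hard positive bag with one instance for each $b\in\Sigma_q$, with unit margins. Say that this instance *uses* the pairs $(q,b)$ and $(q',\pi(b))$. For each pair $u$ that is used, create an unlabeled bag containing a fresh copy of every instance that uses it. Link each copy to its original with weight $2^ps^{-1/2}$. Link the bag of $u$ to a one-instance negative bag with weight $\omega_u$.

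Given a satisfying labeling, set the instances that it selects and their copies to 1, and all other instances to 0. The cost is 1.

Now let the Label Cover value be at most $s$, and consider a solution of cost $Z\le s^{-1/2}$. Every copy is within $1/2$ of its original. Let $A_q$ be the set of labels $a$ for which the bag of $(q,a)$ has score at least $1/2$. Then $\sum_q\omega_q|A_q|\le2^pZ$, and every constraint has a satisfying pair of labels in $A_q\times A_{q'}$.

By Markov's inequality, at least half of the constraints have $|A_q|+|A_{q'}|\le2^{p+2}Z$. Choosing labels uniformly from these sets gives $s\ge\frac12(2^{p+1}Z)^{-2}$, so $Z=\Omega(s^{-1/2})$. Take $s=4^{-\lceil(\log M)^\kappa\rceil}$ with $\kappa$ large. Since $\log N=O((\log M)^{\kappa+1})$, the theorem follows. ∎

### 3.3 Other Local Penalties

**Theorem 5:** Fix a rational positive semidefinite quadratic form $P$ on $\mathbb R^k$. Extend the Laplacian case of problem (3) by allowing terms $wP(f(v_1),\dots,f(v_k))$, with $w>0$, on arbitrary tuples of distinct instances.

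(a) If the null space of $P$ has a basis of nonnegative vectors with disjoint supports, then the problem can be approximated within $O(\log^2n)$ in polynomial time. The constant depends on $P$.

(b) Otherwise, it is NP-hard to decide whether a solution of cost zero exists.

For example, the dissimilarity penalty $(f(u)+f(v))^2$ and the second difference $(f(u)-2f(v)+f(x))^2$ both fall under (b).

**Proof:** (a) Let $P'$ be the sum of the terms $(x_i/a_i-x_j/a_j)^2$, for $i,j$ in the support of a basis vector $a$, and of the terms $x_i^2$ for $i$ outside all supports. The forms $P$ and $P'$ have the same null space, so they agree up to constant factors. After replacing $P$ by $P'$, the objective is $f^TQf$, where $Q$ is positive semidefinite with nonpositive off-diagonal entries.

There is a positive vector $g$ with $Qg\ge0$. On a nonsingular irreducible block take $Q^{-1}\mathbf1$, and on a singular one take the positive null vector given by the Perron–Frobenius theorem. Substituting $f(v)=g_vf'(v)$ gives

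$$f^TQf=\sum_{u<v}(-Q_{uv})g_ug_v\big(f'(u)-f'(v)\big)^2+\sum_vg_v(Qg)_vf'(v)^2 .$$

This is the Laplacian case of problem (2) with $t_v=1/g_v$, so Theorem 1 applies.

(b) Take a basis of the null space in reduced row echelon form. If some row has entries of both signs, call it $a$. Otherwise all rows are nonnegative, so two of them, $a'$ and $a''$, share a coordinate $l$. In that case put $a=a'/a'_l-a''/a''_l$, which has opposite signs at the two pivots.

In both cases, $a_i>0>a_j$ for some $i,j$. Moreover, every null vector that vanishes outside the support of $a$ is a multiple of $a$. Indeed, such a vector vanishes at all other pivots, and in the second case also at $l$.

Given a 3SAT formula, create $k$ instances for each variable and apply $P$ to them. Link the coordinates outside the support of $a$ to the ground. These instances have cost zero exactly when their scores equal $\lambda a$ for some real $\lambda$. Let coordinate $i$ represent the variable and coordinate $j$ its negation. Either score can be made at least 1, but not both. Give each clause the bag of its literals. A feasible solution of cost zero exists exactly when the formula is satisfiable. ∎

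## 4 Conclusions

When instance scores are regularized by a graph Laplacian and negative bags are imposed as constraints, MIL can be solved within $O(\log^2n)$ of its global optimum by one matrix inversion and a greedy cover. Unless 3SAT has randomized subexponential algorithms, this is the best possible ratio up to $O((\log\log n)^2)$. Other power penalties on instance links retain a polylogarithmic guarantee. Under the stated complexity assumptions, that guarantee is lost when bag links or other kinds of local quadratic penalties are added. For exponents other than 2, the upper and lower bounds proved here do not match, and the correct power of the logarithm is left open.

## References

[1] S. Andrews, I. Tsochantaridis, and T. Hofmann. Support vector machines for multiple-instance learning. In *NIPS*, 2003.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

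[3] A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 1998.

[4] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005. For the padded form, see M. Mendel and A. Naor, Ramsey partitions and proximity data structures, *JEMS*, 2007.

[5] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.

[6] N. Cristianini and J. Shawe-Taylor. *An Introduction to Support Vector Machines*. Cambridge University Press, 2000.

[7] D. Diochnos, R. Sloan, and G. Turán. On multiple-instance learning of halfspaces. *Inf. Process. Lett.*, 2012.

[8] F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. In *STOC*, 2019.

[9] A. Gupta, V. Nagarajan, and R. Ravi. An improved approximation algorithm for requirement cut. *Oper. Res. Lett.*, 2010.

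[10] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[11] S. Iwata and K. Nagano. Submodular function minimization under covering constraints. In *FOCS*, 2009.

[12] R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 1992.

[13] V. Maz'ya. *Sobolev Spaces*. Springer, second edition, 2011.

[14] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[15] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.

[16] D. Zhang, Y. Liu, L. Si, J. Zhang, and R. D. Lawrence. Multiple instance learning on structured data. In *NIPS*, 2011.

[17] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
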